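\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mO}{\mathcal{O}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Ellipsoid Separation in Data-Dependent Time\\ via a Single FISTA Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ellipsoid separation problem (ESP) asks for a hyperplane with $j$ given ellipsoids on one side and $l$ others on the other. Hough and Vavasis proved that, for normalized data, a weighted average of FISTA residuals solves the ESP at iteration $k$ once $k+2>12\sqrt{3(j+l)}/\delta$, where $\delta$ is the distance between the two convex hulls. We give a short, self-contained proof that uses neither the infimal displacement vector nor any optimal solution. The usual telescoping estimate for FISTA, evaluated at a feasible point built from a single point of a single ellipsoid, directly bounds the quantity in the stopping test. The threshold improves to $12\sqrt{2(j+l)}/\delta$.
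\end{abstract}

\section{Introduction}
A first-order method run on an infeasible problem can produce a certificate of infeasibility. For the primal-dual hybrid gradient algorithm (PDHG), the certificate is carried by the \emph{infimal displacement vector} (IDV) \cite{Applegate,Jiang}. Jiang, Moursi and Vavasis \cite{Jiang} used this to solve, in the limit, the ellipsoid separation problem (ESP), a model for classifying data whose positions are uncertain \cite{Shivaswamy}.

Let $\delta$ be the distance between the convex hulls of the two collections, which consist of $j$ and $l$ ellipsoids. For normalized data, Kalantari's Triangle Algorithm \cite{Kalantari} separates them in $\mO(\delta^{-2})$ iterations. For finite point sets, accelerated perceptrons reduce the dependence on the inverse margin from quadratic to linear \cite{Soheili,Wang}. Hough and Vavasis \cite{HV} achieved the same reduction for ellipsoids by applying FISTA \cite{FISTA} to a conic least-squares problem. Their main result \cite[Theorem~5]{HV} states that a weighted average of the residuals defines a separator whenever $k+2>12\sqrt{3(j+l)}/\delta$. Their proof, the only one we know of, bounds the IDV from below by rounding a least-squares minimizer onto two simplices. It then splits the stopping criterion into two terms and controls each by its own telescoping sum.

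In this paper, we prove that theorem for the same algorithm and the same hyperplane, with $\sqrt2$ in place of $\sqrt3$. Two observations shorten the argument. First, the stopping criterion need not be split. It is the inner product of the averaged residual with the residual of one \emph{feasible} point, and the standard analysis of FISTA bounds exactly such inner products. Second, a separating slab lies between the centers of the ellipsoids. This gives in a few lines a lower bound on the objective, strong enough that the squared residuals in the FISTA estimate can be discarded. The estimate itself, which we prove in full, is not new: keeping the linearizations in the analysis of an accelerated method goes back to Nesterov \cite{Nesterov} and Tseng \cite{Tseng}; see also \cite[Theorem~1]{Gutman} and \cite[Lemma~2.10]{Kong}.

\section{Ellipsoid separation as conic least squares}\label{sec:esp}
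We use the formulation of \cite{HV,Jiang}. The ellipsoids in $\R^d$ are
\[
\begin{aligned}
  C_i&=\{c_i+A_ie:\|e\|\le1\}, && i=1,\dots,j,\\
  D_i&=\{d_i-B_ie:\|e\|\le1\}, && i=1,\dots,l,
\end{aligned}
\]
where the minus sign is only a convenience. Norms are Euclidean for vectors and spectral for matrices, and the data is normalized so that
\begin{equation}\label{ass}\tag{A}
  \|c_i\|,\ \|A_i\|,\ \|d_i\|,\ \|B_i\|\le1\qquad\text{for all }i.
\end{equation}
Put $P:=\bigcup_iC_i$ and $Q:=\bigcup_iD_i$. We assume strict separability, that is,
\[
  \delta:=\dist(\conv P,\conv Q)>0.
\]

A vector $v=(s,t,w)\in\R\times\R\times\R^d$ defines the candidate separator $H(v):=\{z:w^Tz=h\}$, where $h:=(t-s)/2$. Its \emph{gap} is
\[
  \gamma(v):=\min\Big\{h-\max_{p\in P}w^Tp,\ \min_{q\in Q}w^Tq-h\Big\}.
\]
If $\gamma(v)>0$, then $w\ne0$ and $H(v)$ strictly separates the collections. The gap is easy to compute, since the two extrema equal $\max_i\{c_i^Tw+\|A_i^Tw\|\}$ and $\min_i\{d_i^Tw-\|B_i^Tw\|\}$.

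Let $\mC$ be the product of $j+l$ copies of the second-order cone $\{\lambda(1,e):\lambda\ge0,\ \|e\|\le1\}\subset\R^{d+1}$. Set $b:=(1,1,0)\in\R^{d+2}$ and $\mA:=(\bar A_1\ \cdots\ \bar A_j\ \ \bar B_1\ \cdots\ \bar B_l)$, where
\[
  \bar A_i:=\begin{pmatrix}1&0\\0&0\\c_i&A_i\end{pmatrix},\qquad
  \bar B_i:=\begin{pmatrix}0&0\\1&0\\-d_i&B_i\end{pmatrix}.
\]
The least-squares problem is
\begin{equation}\label{prob}
  \min_{x\in\mC}\ f(x):=\|b-\mA x\|^2.
\end{equation}
Since $\|(M\ N)\|^2\le\|M\|^2+\|N\|^2$, each block of $\mA$ has squared norm at most $3$ by \eqref{ass}, and
\begin{equation}\label{eq:L}
  L:=\|\mA\|^2\le3(j+l).
\end{equation}

Call $g\in\mC$ a \emph{generator} if one of its blocks is $(1,e)$ with $\|e\|\le1$ and the others are zero. Generators satisfy $\|g\|^2\le2$, and every point of $\mC$ is a nonnegative combination of them. Their images $\mA g$ are exactly the vectors
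\begin{equation}\label{eq:gen}
  (1,0,p),\quad p\in P,\qquad\text{and}\qquad(0,1,-q),\quad q\in Q.
\end{equation}

The first lemma is the identity that opens the proof of \cite[Theorem~5]{HV}, arranged so as to display the feasible point $2g$.

\begin{lemma}\label{lem:gap}
For every $v$, the minimum of $v^T\big(b-\mA(2g)\big)$ over generators $g$ equals $2\gamma(v)$.
\end{lemma}
\begin{proof}
By \eqref{eq:gen}, $b-\mA(2g)$ ranges over the vectors $(-1,1,-2p)$ and $(1,-1,2q)$. Their inner products with $v$ are $2(h-w^Tp)$ and $2(w^Tq-h)$.
\end{proof}

Next we bound $f$ from below. As in Novikoff's analysis of the perceptron \cite{Novikoff}, we take an inner product with a separator of maximum margin.

\begin{lemma}\label{lem:lower}
For every $x\in\mC$, we have $f(x)\ge\delta^2/3$.
\end{lemma}
\begin{proof}
Let $p^*\in\conv P$ and $q^*\in\conv Q$ be a closest pair. Put $n:=(q^*-p^*)/\delta$, $\alpha:=n^Tp^*$ and $\beta:=n^Tq^*$, so that $\|n\|=1$ and $\beta-\alpha=\delta$. Each of $p^*,q^*$ is the projection of the other onto its own hull, so $n^Tp\le\alpha$ on $P$ and $n^Tq\ge\beta$ on $Q$. Applying this to two centers gives
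\[
  -1\le n^Tc_1\le\alpha<\beta\le n^Td_1\le1.
\]
Hence $a:=(-\alpha,\beta,n)$ has $\|a\|^2\le3$. Its inner product with each vector in \eqref{eq:gen} is nonpositive, so $a^T\mA x\le0$. Therefore
\[
  \delta=a^Tb\le a^T(b-\mA x)\le\sqrt3\,\|b-\mA x\|.\qedhere
\]
\end{proof}

\section{FISTA with averaged residuals}\label{sec:fista}
Starting from $x_0=y_0=0$ and $\theta_0=1$, FISTA for \eqref{prob} computes
\begin{align*}
  x_{k+1}&=\proj_{\mC}\big(y_k+L^{-1}\mA^Tr_k\big),\qquad r_k:=b-\mA y_k,\\
  \theta_{k+1}&=\tfrac12\Big(1+\sqrt{1+4\theta_k^2}\Big),\\
  y_{k+1}&=x_{k+1}+\frac{\theta_k-1}{\theta_{k+1}}(x_{k+1}-x_k).
\end{align*}
The algorithm of \cite[Section~6]{HV} also maintains the averaged residual
\[
  \bar v_k:=\frac1{\theta_k^2}\sum_{i=0}^k\theta_ir_i,
\]
and it returns $H(\bar v_k)$ when $\gamma(\bar v_k)>0$. Set $\theta_{-1}:=0$. For all $k\ge0$ we have
\begin{equation}\label{eq:theta}
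  \theta_k^2-\theta_k=\theta_{k-1}^2,\qquad\theta_k\ge\frac{k+2}2,
\end{equation}
the latter because $\theta_{k+1}\ge\theta_k+\frac12$.

The following lemma is all we need to know about the iterates. Its proof is the usual convergence proof for FISTA \cite{FISTA,Tseng}, with an arbitrary feasible point in place of a minimizer.

\begin{lemma}\label{lem:upper}
For every $u\in\mC$ and $k\ge0$,
\[
  f(x_{k+1})\le2\,\bar v_k^T(b-\mA u)+\frac{L\|u\|^2}{\theta_k^2}.
\]
\end{lemma}
\begin{proof}
Let $\ell_i(x):=2r_i^T(b-\mA x)-\|r_i\|^2$, the linearization of $f$ at $y_i$. Since $f(x)-\ell_i(x)=\|\mA(x-y_i)\|^2$,
\[
  \ell_i(x)\le f(x)\le\ell_i(x)+L\|x-y_i\|^2.
\]
Up to an additive constant, the upper bound equals $L\|x-\xi\|^2$, where $\xi:=y_i+L^{-1}\mA^Tr_i$. Because $x_{i+1}=\proj_{\mC}(\xi)$, every $x\in\mC$ satisfies $\|x_{i+1}-\xi\|^2+\|x-x_{i+1}\|^2\le\|x-\xi\|^2$, and hence
\begin{equation}\label{eq:step}
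  f(x_{i+1})+L\|x-x_{i+1}\|^2\le\ell_i(x)+L\|x-y_i\|^2.
\end{equation}

Put $z_i:=x_i+\theta_i(y_i-x_i)$. Then $z_0=0$, and the rule for $y_{i+1}$ reads $z_{i+1}=x_i+\theta_i(x_{i+1}-x_i)$. Choose $x:=x_i+(u-x_i)/\theta_i$, which lies in $\mC$ since $\theta_i\ge1$. For this $x$,
\[
  \theta_i(x-x_{i+1})=u-z_{i+1},\qquad
  \theta_i(x-y_i)=u-z_i,\qquad
  \theta_i^2\ell_i(x)=\theta_{i-1}^2\ell_i(x_i)+\theta_i\ell_i(u),
\]
where the last identity uses \eqref{eq:theta} and that $\ell_i$ is affine. Multiplying \eqref{eq:step} by $\theta_i^2$ and using $\ell_i(x_i)\le f(x_i)$ gives
\[
  \theta_i^2f(x_{i+1})+L\|u-z_{i+1}\|^2\le\theta_{i-1}^2f(x_i)+L\|u-z_i\|^2+\theta_i\ell_i(u).
\]
Summing over $i=0,\dots,k$, we obtain
\begin{equation}\label{eq:sum}
  \theta_k^2f(x_{k+1})\le\sum_{i=0}^k\theta_i\ell_i(u)+L\|u\|^2.
\end{equation}
Now use $\ell_i(u)\le2r_i^T(b-\mA u)$ and divide by $\theta_k^2$.
\end{proof}

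\section{The iteration complexity bound}\label{sec:main}
The main theorem follows by comparing the lower and upper bounds on $f(x_{k+1})$.

\begin{theorem}\label{thm:main}
Assume \eqref{ass} and $\delta>0$. For every $k\ge0$,
\[
  \gamma(\bar v_k)\ge\frac{\delta^2}{12}-\frac{8\|\mA\|^2}{(k+2)^2}.
\]
Consequently, the stopping test is met and $H(\bar v_k)$ strictly separates the two collections whenever
\[
  k+2>\frac{12\sqrt{2(j+l)}}{\delta},
\]
and in particular whenever $k+2>12\sqrt{3(j+l)}/\delta$.
\end{theorem}
\begin{proof}
Let $g$ attain the minimum in Lemma~\ref{lem:gap} for $v=\bar v_k$. Then $u:=2g$ lies in $\mC$ and $\|u\|^2\le8$. By Lemma~\ref{lem:lower}, Lemma~\ref{lem:upper} and \eqref{eq:theta},
\[
  \frac{\delta^2}3\le f(x_{k+1})\le2\,\bar v_k^T(b-\mA u)+\frac{8L}{\theta_k^2}
  \le4\gamma(\bar v_k)+\frac{32L}{(k+2)^2}.
\]
This is the first claim. It shows that $\gamma(\bar v_k)>0$ once $(k+2)^2\delta^2>96L$, and $96L\le288(j+l)$ by \eqref{eq:L}.
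\end{proof}

\paragraph{Comparison with the original proof.}
Lemma~\ref{lem:lower} replaces the identification of the IDV and the rounding argument \cite[Theorems~1 and~3, Lemmas~2 and~3]{HV}, which give $f\ge\delta^2/9$ on $\mC$. Lemma~\ref{lem:upper} replaces the separate estimates of $\bar v_k^T\mA u$ and $b^T\bar v_k$ in \cite[Lemmas~5 and~6]{HV}, their polar cone and complementarity arguments, and the completion of the square that recombines them. The original proof also shows that a weighted average of the points $y_i$ lies in $\mC$, in order to bound $\sum_i\theta_i\|r_i\|^2$ by Jensen's inequality. We discard that sum. This loses a factor of $2$, while Lemma~\ref{lem:lower} gains a factor of $3$, which is why Theorem~\ref{thm:main} has $\delta^2/12$ where \cite{HV} has $\delta^2/18$.

\section{Complexity bound without averaging}\label{sec:raw}
Hough and Vavasis also show that the unaveraged residual $v_k:=b-\mA x_k$ yields a separator within $\lceil108\sqrt{6(j+l)}/\delta^2\rceil$ iterations \cite[Theorem~4]{HV}. That bound plays no part in Theorem~\ref{thm:main}. For completeness, we recover it by following their argument with the lemmas above.

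\begin{theorem}
Assume \eqref{ass} and $\delta>0$. If $k\ge36\sqrt{6(j+l)}/\delta^2$, then $H(v_k)$ strictly separates the two collections.
\end{theorem}
\begin{proof}
For $x\in\mC$, the leading entries of the blocks of $x$ are nonnegative, and their sums over the two collections are the first two entries of $\mA x$. Hence $\|x\|^2\le2\|\mA x\|^2$ on $\mC$, so \eqref{prob} has a minimizer $x^*$. Its residual $v^*:=b-\mA x^*$ is the point of least norm in the convex set $b-\mA\mC$. Thus, for all $x\in\mC$,
\begin{equation}\label{eq:opt}
  (v^*)^T(b-\mA x)\ge f(x^*),\qquad\text{equivalently,}\qquad\|b-\mA x-v^*\|^2\le f(x)-f(x^*).
\end{equation}
Taking $x=0$ gives $\|\mA x^*\|^2\le2$, so $\|x^*\|^2\le4$. Apply \eqref{eq:sum} at index $k-1$ with $u=x^*$. Since $\ell_i\le f$ and $\sum_{i=0}^{k-1}\theta_i=\theta_{k-1}^2$, we get
\[
  \|v_k-v^*\|^2\le f(x_k)-f(x^*)\le\frac{4L}{\theta_{k-1}^2}\le\frac{48(j+l)}{(k+1)^2}.
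\]
Points of $P\cup Q$ have norm at most $2$, so $\|b-\mA(2g)\|^2\le18$ for every generator $g$. By Lemma~\ref{lem:gap}, \eqref{eq:opt} with $x=2g$, and Lemma~\ref{lem:lower},
\[
  2\gamma(v_k)\ge f(x^*)-\sqrt{18}\,\|v_k-v^*\|\ge\frac{\delta^2}3-\frac{12\sqrt{6(j+l)}}{k+1}>0.\qedhere
\]
\end{proof}

\section*{AI Declaration}
This paper, including its proofs, was written by the AI model Claude.

\end{document}
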